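# Sharp limits to increasing the spectral gap on a cycle using non-reversible chains

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Markov chain on the $n$-cycle with uniform stationary distribution needs order $n^2$ steps to mix, even if it is non-reversible. We show that in terms of the spectral gap and the $l_2$ distance, non-reversibility gains nothing at all for this distribution. For every $n$, each such chain is matched or beaten by a homogeneous reversible walk. This proves a conjecture of Gerencsér, Hendrickx and Van Dooren. We then take targets that discretize a fixed positive continuous density $w$ and show that the best spectral gap is $(2\pi^2\int w^3+o(1))/n^2$. This is asymptotically larger than the best reversible gap unless $w$ is constant.**

## I. Introduction

Dropping reversibility is a standard way of trying to accelerate a Markov Chain Monte Carlo (MCMC) sampler. Gerencsér [1], [2] showed that it does not always work: for uniform sampling on a cycle, it cannot change the order of the mixing time. This leaves two questions. Can it gain a constant factor? And how much depends on the target being uniform?

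A *chain on the cycle* is a stochastic matrix $P=(p_{xy})$ indexed by $\mathbb Z_n$, $n\ge3$, with $p_{xy}=0$ unless $y-x\in\{-1,0,1\}$. We write $\mu$ for its stationary distribution. The uniform distribution is stationary exactly when $P$ is doubly stochastic. By stationarity, the *rotation*

$$c=\mu_xp_{x,x+1}-\mu_{x+1}p_{x+1,x}$$

does not depend on $x$. The chain is reversible if and only if $c=0$.

The *mixing time* is

$$t_{\rm mix}(\varepsilon)=\min\{t: d(t)\le\varepsilon\},\qquad d(t)=\max_x\|P^t(x,\cdot)-\mu\|_{\rm TV}.$$

For uniform $\mu$ we also use the $l_2$ distance, given by

$$d_2(P^t)^2=\max_x\ n\sum_y\big(P^t(x,y)-1/n\big)^2.$$

List the eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_n$ in order of decreasing real part. The *spectral gap* is

$$\gamma(P)=1-\max_{j\ge2}|\lambda_j|.$$

Since $2d(t)$ is the $l_\infty$ operator norm of $P^t-\mathbf 1\mu$, we have

$$2d(t)\ge(1-\gamma)^t,\qquad \lim_{t\to\infty}d(t)^{1/t}=1-\gamma. \tag{1}$$

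So the gap gives the exponential rate of mixing, with or without reversibility.

After reviewing earlier work and introducing our main tool, we find the exact optimal gap for the uniform distribution. We then extend the $l_2$ comparison to continuous time chains with time-dependent rates. Finally, we find the asymptotically optimal gap for every fixed positive continuous density.

## II. What is known about the cycle

The theorem announced in [1] and proved in [2] states that $t_{\rm mix}(1/8)\ge Cn^2$ for all doubly stochastic chains on the cycle, with a universal $C>0$. The situation changes once a few edges are added, as a polynomial speedup becomes possible [3], [4].

Among reversible chains, maximizing the gap is a convex problem. Boyd, Diaconis, Parrilo and Xiao [5] used symmetry to solve it for uniform sampling on the cycle. For symmetric chains on the path, Fill and Kahn [6] obtained comparisons at finite times using majorization.

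Without reversibility the problem is no longer convex. The closest earlier work is by Gerencsér, Hendrickx and Van Dooren [7]. They proved that homogeneous reversible chains on the cycle are locally optimal. They also proved global optimality when the perturbation is only inhomogeneous or only non-reversible. Based on simulations, they conjectured global optimality when both are allowed. Theorems 1 and 2 prove this among all doubly stochastic chains. A related line of work locates the complex eigenvalues of a cycle in terms of its thermodynamic affinity [8].

For non-uniform targets, acceleration by a rotation has been observed before, see for example [9]. Franke, Hwang, Pai and Sheu [10] identified the limiting gap of a diffusion under a growing drift, and our analysis of the construction in Section VII follows their compactness idea. What we add there is a matching bound for every chain.

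## III. A tool for non-reversible chains

Test functions do not in general bound the second eigenvalue of a non-reversible chain. They do bound the Perron eigenvalue of a nonnegative matrix. We therefore express

$$S_m(P)=\sum_{j=1}^m\operatorname{Re}\lambda_j(P)$$

as a Perron eigenvalue, using $m$ non-colliding particles. That this works on a circle for odd $m$ goes back to Karlin and McGregor [11].

For an $n\times n$ matrix $B$, the *additive compound* $B^{[m]}$ acts on $\bigwedge^m\mathbb C^n$ by

$$B^{[m]}(v_1\wedge\dots\wedge v_m)=\sum_{a=1}^m v_1\wedge\dots\wedge Bv_a\wedge\dots\wedge v_m.$$

Triangularizing $B$ shows that the eigenvalues of $B^{[m]}$ are the sums of $m$ eigenvalues of $B$ with distinct indices. Also $(B^T)^{[m]}=(B^{[m]})^T$.

We index coordinates by the sets $X=\{x_1<\dots<x_m\}\subset\{0,\dots,n-1\}$. Suppose $B$ is supported on the cycle and $m$ is odd. Then

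$$B^{[m]}_{XX}=\sum_{x\in X}B_{xx},\qquad B^{[m]}_{XY}=B_{xy} \tag{2}$$

whenever $Y$ is obtained by moving one particle from $x\in X$ to a neighbor $y\notin X$. All other entries vanish. No signs appear, because only a move between $n-1$ and $0$ reorders the particles, and it does so by an $m$-cycle, which is even.

*Lemma 1:* Let $P$ be an irreducible chain on the cycle and let $m\le n$ be odd. Then $P^{[m]}$ is irreducible, and $P^{[m]}\Psi=S_m(P)\Psi$ for some positive vector $\Psi$.

*Proof:* If $c\ne0$, all moves in one direction have positive probability. If $c=0$, all edges but at most one can be crossed both ways. In either case any configuration of particles can be reached from any other. By (2) the Perron–Frobenius theorem applies. The Perron eigenvalue is the largest real part of an eigenvalue of $P^{[m]}$, which is $S_m(P)$. ∎

Next we choose the test function. Put

$$\omega=e^{2\pi i/n},\qquad e_j(x)=\omega^{jx}/\sqrt n,\qquad \alpha_j=1-\cos(2\pi j/n).$$

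Let $m=2k+1\le n$. By the Vandermonde formula, the coordinates of $e_{-k}\wedge\dots\wedge e_k$ are a constant multiple of

$$\prod_{a<b}\sin\frac{\pi(x_b-x_a)}n>0.$$

Let $\Phi$ be the positive unit vector proportional to it.

Call a matrix $L$ *balanced* if it is supported on the cycle, its off-diagonal entries are nonnegative, and all its row and column sums are zero.

*Lemma 2:* Let $L$ be balanced, $r=-\operatorname{tr}L/n$, and $m=2k+1\le n$. For every positive vector $\Psi$,

$$\sum_X\Phi_X^2\,\frac{(L^{[m]}\Psi)_X}{\Psi_X}\ \ge\ -r\sum_{j=-k}^k\alpha_j. \tag{3}$$

If $L^{[m]}$ is irreducible, equality forces $\Psi$ to be a multiple of $\Phi$.

*Proof:* Write $M=L^{[m]}$. A direct computation gives $\operatorname{Re}\langle e_j,Le_j\rangle=-r\alpha_j$. Hence the real number $\langle\Phi,M\Phi\rangle=\sum_{|j|\le k}\langle e_j,Le_j\rangle$ is the right side of (3).

The difference $L_{x,x+1}-L_{x+1,x}$ is a constant $c_0$. So $L-L^T$ is circulant, with eigenvalue $2ic_0\sin(2\pi j/n)$ on $e_j$. These eigenvalues sum to zero over $|j|\le k$, which gives

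$$M\Phi=M^T\Phi.$$

Therefore each row sum of $W_{XY}=\Phi_XM_{XY}\Phi_Y$ equals the corresponding column sum. Writing $\Psi_X=\Phi_Xe^{u_X}$, we get $\sum W_{XY}(u_Y-u_X)=0$. The left side of (3) minus the right side is then

$$\sum_{X,Y}W_{XY}\big(e^{u_Y-u_X}-1\big)=\sum_{X\ne Y}W_{XY}\big(e^{u_Y-u_X}-1-(u_Y-u_X)\big)\ge0.$$

Equality requires $u_X=u_Y$ whenever $M_{XY}>0$. ∎

Bounding a principal eigenvalue by averages like the one in (3) is the method of Donsker and Varadhan [12]. Test functions preserved by the drift were used for principal eigenvalues by Berestycki, Hamel and Nadirashvili [13]. A rotation preserves no non-constant function of one particle on a circle. The point here is that it does preserve $\Phi$.

## IV. No speedup for the uniform distribution

For $0\le p\le1$, let $H_p$ be the walk that moves to each neighbor with probability $p/2$ and otherwise stays put. Its eigenvalues are $1-p\alpha_j$, $j\in\mathbb Z_n$.

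*Theorem 1:* Let $P$ be a doubly stochastic chain on the cycle and put $p=1-\operatorname{tr}P/n$. Then

$$S_m(P)\ge S_m(H_p)\qquad(1\le m\le n), \tag{4}$$

with equality for $m=n$. Consequently,

$$\gamma(P)\le\gamma(H_p),\qquad d_2(P^t)\ge d_2(H_p^t)\quad\text{for all }t\ge1.$$

*Proof:* By continuity we may assume that $P$ is irreducible. For odd $m=2k+1$, apply Lemma 2 to $L=P-I$ and the vector $\Psi$ of Lemma 1. Since $L^{[m]}=P^{[m]}-mI$, we obtain

$$S_m(P)-m\ge-p\sum_{|j|\le k}\alpha_j=S_m(H_p)-m.$$

For $m=n$, both sides of (4) equal $\operatorname{tr}P$. For even $m<n$ we have $\lambda_m(H_p)=\lambda_{m+1}(H_p)$. As $S_m(P)$ is concave in $m$,

$$S_m(P)\ge\frac{S_{m-1}(P)+S_{m+1}(P)}2\ge\frac{S_{m-1}(H_p)+S_{m+1}(H_p)}2=S_m(H_p). \tag{5}$$

This proves (4).

The case $m=2$ gives $\operatorname{Re}\lambda_2(P)\ge\lambda_2(H_p)$. The cases $m=n-1$ and $m=n$ give $\operatorname{Re}\lambda_n(P)\le\lambda_n(H_p)$. Together they yield $\gamma(P)\le\gamma(H_p)$.

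Let $J$ be the matrix with all entries $1/n$. We bound the maximum over $x$ by the average and use Schur's inequality for the Frobenius norm. Then we apply Karamata's inequality to the majorization (4):

$$d_2(P^t)^2\ge\|P^t-J\|_F^2\ge\sum_{j\ge2}\big(\operatorname{Re}\lambda_j(P)\big)^{2t}\ge\sum_{j\ge2}\lambda_j(H_p)^{2t}.$$

The last sum equals $d_2(H_p^t)^2$, since $H_p$ is symmetric and circulant. ∎

We can now identify the optimal chain. Write $\alpha=\alpha_1$ and $\beta=\alpha_{\lfloor n/2\rfloor}$, and note that $\alpha+\beta\ge2$.

*Theorem 2:* Every doubly stochastic chain on the $n$-cycle satisfies

$$\gamma(P)\le\frac{2\alpha}{\alpha+\beta}.$$

Equality holds for $H_{p^*}$ with $p^*=2/(\alpha+\beta)$, and for $n\ge5$ it holds for no other chain. Moreover, for $0<\varepsilon<1/2$,

$$t_{\rm mix}(\varepsilon)\ge\Big(\frac{n^2}{2\pi^2}-1\Big)\log\frac1{2\varepsilon}. \tag{6}$$

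*Proof:* We have $\gamma(H_p)=\min(p\alpha,\,2-p\beta)$, which is maximal only at $p=p^*$. Theorem 1 gives the bound on the gap. In particular $\gamma\le\alpha\le2\pi^2/n^2$. Then (6) follows from (1) and $-\log(1-\gamma)\le\gamma/(1-\gamma)$.

Suppose $n\ge5$ and $\gamma(P)=p^*\alpha$. Theorem 1 forces $p=p^*$. Also $P$ is irreducible, being doubly stochastic with a positive gap. Now

$$S_3(P)\le1+2(1-p^*\alpha)=S_3(H_{p^*}),$$

so equality holds in our application of Lemma 2 with $m=3$. Thus $e_{-1}\wedge e_0\wedge e_1$ is an eigenvector of $P^{[3]}$. Taking the component of its image along $e_{-1}\wedge e_0\wedge e_l$, we find $\langle e_l,Pe_1\rangle=0$ for $2\le l\le n-2$.

The antisymmetric part of $P$ is circulant and contributes nothing to these inner products. With $s_x=(p_{x,x+1}+p_{x+1,x})/2$ we therefore have

$$0=\langle e_l,(I-P)e_1\rangle=\frac{(\omega^{-l}-1)(\omega-1)}n\sum_xs_x\,\omega^{-(l-1)x}.$$

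So the Fourier coefficients of $s$ vanish at the frequencies $1,\dots,n-3$. Since $s$ is real, they also vanish at $3,\dots,n-1$. For $n\ge5$ this covers every nonzero frequency.

Hence $s$ is constant and $P$ is circulant. Its eigenvalue on $e_1$ is $1-p^*\alpha+i\,nc\sin(2\pi/n)$. The modulus of this number exceeds $1-p^*\alpha$ unless $c=0$, so $P=H_{p^*}$. ∎

The coefficient $1/(2\pi^2)$ in (6) is best possible. Indeed, fix $0<p<1$ and $\tau>0$. The Fourier expansion of $H_p^t$ and the triangle inequality give

$$\limsup_{n\to\infty}d(\lfloor\tau n^2\rfloor)\le\frac2\pi\sum_{k\ge1}e^{-2\pi^2k^2p\tau}.$$

This matches (6) to leading order as $\varepsilon\to0$ and $p\to1$. For $\tau=0.083$ and $p$ close to $1$, the right side is below $1/8$. Thus the best asymptotic constant in the bound $t_{\rm mix}(1/8)\ge Cn^2$ of [1] lies between $\log4/(2\pi^2)>0.070$ and $0.083$.

## V. Changing the rates over time

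In continuous time, even a schedule of different chains cannot improve the $l_2$ distance.

*Theorem 3:* Let $L(t)$ be a piecewise continuous family of balanced matrices. Let $U(t)$ be the transition matrix, so that $U'=UL$ and $U(0)=I$. Put $R(t)=-\frac1n\int_0^t\operatorname{tr}L(s)\,ds$, the expected number of jumps from a uniform start. Then

$$d_2(U(t))^2\ge\sum_{j=1}^{n-1}e^{-2R(t)\alpha_j}.$$

Equality holds when each $L(t)$ is a multiple of $H_1-I$.

*Proof:* Let $m=2k+1\le n$ and $\Psi(t)=(\bigwedge^mU(t))^T\Phi$. Then $\Psi'=(L^T)^{[m]}\Psi$. This matrix has nonnegative off-diagonal entries, so $\Psi$ stays positive. Lemma 2, applied to $L^T$, gives

$$\frac d{dt}\sum_X\Phi_X^2\log\frac{\Psi_X}{\Phi_X}\ge-R'(t)\sum_{|j|\le k}\alpha_j.$$

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $U(t)$. Integrating and using Jensen's inequality,

$$\sigma_1\cdots\sigma_m=\Big\|\bigwedge\nolimits^mU(t)\Big\|\ge\langle\Phi,\Psi(t)\rangle\ge\exp\Big(-R(t)\sum_{|j|\le k}\alpha_j\Big).$$

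Also $\sigma_1\cdots\sigma_n=\det U(t)=e^{-nR(t)}$, and $\sum_{j\in\mathbb Z_n}\alpha_j=n$. Treating even $m$ as in (5), we see that the numbers $\log\sigma_j$ majorize the numbers $-R(t)\alpha_j$. By Karamata's inequality,

$$d_2(U(t))^2\ge\|U(t)\|_F^2-1\ge\sum_{j=1}^{n-1}e^{-2R(t)\alpha_j}.$$

The equality case follows by Fourier expansion. ∎

Continuous time is needed here. On the 4-cycle, averaging along one perfect matching and then along the other gives the uniform distribution exactly, which no $H_p^t$ does.

## VI. A bound for general distributions

We return to a single chain in discrete time. The next result needs no regularity of the transition probabilities or of $\mu$, only that no state is heavy.

*Theorem 4:* For every $\eta>0$ there is an $h>0$ such that every irreducible chain on a cycle with $\max_x\mu_x\le h$ satisfies

$$\gamma(P)\le(2\pi^2+\eta)\sum_x\mu_x^3(1-p_{xx}).$$

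*Proof:* We use three particles and measure their positions by stationary mass, since in this coordinate the rotation has constant speed. Divide $\mathbb T=\mathbb R/\mathbb Z$ into consecutive arcs $I_x=[t_{x-1},t_x)$ of length $\mu_x$. Reflecting the cycle if necessary, assume $c\ge0$. With $b_x=\mu_{x+1}p_{x+1,x}$ we have

$$\mu_xp_{x,x+1}=b_x+c,\qquad \mu_x(1-p_{xx})=b_{x-1}+b_x+c. \tag{7}$$

*Step 1: the test function.* On $\mathbb T^3$ let

$$\Delta(\theta)=\frac1{\sqrt6}\Big|\det\big(e^{2\pi ij\theta_a}\big)_{j=-1,0,1;\ a=1,2,3}\Big|.$$

This Lipschitz function is symmetric, is invariant under simultaneous rotation of its variables, and vanishes when two of them coincide. The determinant is purely imaginary, and Parseval's identity gives $\int\Delta^2=1$ and $\int|\nabla\Delta|^2=8\pi^2$.

Take $(\Delta-s)_+$ for a small $s>0$, convolve it with a narrow symmetric mollifier, and normalize. We obtain a smooth $\varphi\ge0$ with the same symmetries. It vanishes whenever two variables are within some distance $h_0>0$, and it satisfies

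$$\int\varphi^2=1,\qquad 3E:=\int|\nabla\varphi|^2\le8\pi^2+\eta.$$

The function $\varphi$ depends only on $\eta$. Write $\theta'=(\theta_2,\theta_3)$. The symmetries give $\int(\partial_1\varphi)^2(t,\theta')\,d\theta'=E$ for every $t$. By the Cauchy–Schwarz inequality,

$$\int\big(\varphi(t+\ell,\theta')-\varphi(t,\theta')\big)^2d\theta'\le E\ell^2. \tag{8}$$

*Step 2: averaging the eigenvalue equation.* Assume $2h\le h_0$ and take $\Psi$ from Lemma 1 with $m=3$. Define $u(\theta)=\log\Psi_X$ if $\theta_1,\theta_2,\theta_3$ lie in three distinct arcs with index set $X$, and $u(\theta)=0$ otherwise. This is a symmetric step function.

For fixed $\theta'$, let $u_x$ be the value of $u(\cdot,\theta')$ on $I_x$, and put

$$z_x=u_{x+1}-u_x,\qquad r_x=\frac1{\mu_x}\int_{I_x}\varphi^2(t,\theta')\,dt,\qquad v_x=\varphi^2(t_x,\theta').$$

Where $\varphi\ne0$, the three arcs are distinct and non-adjacent, so no move is blocked. Divide the equation $(P-I)^{[3]}\Psi=(S_3-3)\Psi$ by $\Psi$ and integrate against $\varphi^2$. The three particles contribute equally, and (7) gives

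$$\frac{S_3-3}3=\int\sum_x\Big(b_x\big[r_x(e^{z_x}-1)+r_{x+1}(e^{-z_x}-1)\big]+c\,r_x(e^{z_x}-1)\Big)d\theta'.$$

The square bracket is at least $-(\sqrt{r_x}-\sqrt{r_{x+1}})^2$. For the last term we use

$$r(e^z-1)\ge vz-K(v,r),\qquad K(v,r)=v\log(v/r)-v+r,$$

which follows by optimizing over $z$. Here $K(0,r)=r$. The value $K(v_x,r_x)$ is finite, because $r_x=0$ implies $v_x=0$.

The linear terms cancel. Indeed, summation by parts, symmetry and rotation invariance give

$$\int\sum_xv_xz_x\,d\theta'=-\int u\,\partial_1(\varphi^2)=-\frac13\int u\,(\partial_1+\partial_2+\partial_3)(\varphi^2)=0.$$

We arrive at a bound that no longer involves $\Psi$:

$$\frac{3-S_3}3\le\sum_xb_x\int(\sqrt{r_x}-\sqrt{r_{x+1}})^2d\theta'+c\sum_x\int K(v_x,r_x)\,d\theta'. \tag{9}$$

*Step 3: the first integral.* The numbers $\sqrt{r_x}$ and $\sqrt{r_{x+1}}$ are the $L^2([0,1],ds)$ norms of $\varphi(t_x-s\mu_x,\theta')$ and $\varphi(t_x+(1-s)\mu_{x+1},\theta')$. The triangle inequality and (8) yield

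$$\int(\sqrt{r_x}-\sqrt{r_{x+1}})^2d\theta'\le E\int_0^1\big(s\mu_x+(1-s)\mu_{x+1}\big)^2ds\le\frac E2(\mu_x^2+\mu_{x+1}^2).$$

*Step 4: the second integral.* By rotation invariance it equals $N(\mu_x)$, where

$$N(\delta)=\int K(v,r)\,d\theta',\qquad v=\varphi^2(0,\theta'),\quad r=\int_0^1\varphi^2(-s\delta,\theta')\,ds.$$

We claim that $N(\delta)/\delta^2\to E/2$ as $\delta\to0$.

If $v>0$, then $r-v=-\delta\,\varphi\,\partial_1\varphi+O(\delta^2)$, and so $K(v,r)/\delta^2\to(\partial_1\varphi)^2/2$. If $v=0$, then $\partial_1\varphi=0$ because $\varphi\ge0$. In this case $K=r=O(\delta^4)$ and the same limit holds.

To dominate the integrand, let $A$ be the Lipschitz constant of $\varphi$, so that $|\sqrt v-\sqrt r|\le A\delta$. There are three cases.

- If $\sqrt v\ge2A\delta$, then $r\ge v/4$, and $K\le(v-r)^2/r\le9A^2\delta^2$.
- If $\sqrt v=2A\delta\sigma$ with $0<\sigma<1$, then $\varphi(-s\delta,\theta')\ge\sqrt v/2$ for $s\le\sigma$. Hence $r\ge\sigma v/4$, and $K\le v\log(4/\sigma)+r\le15A^2\delta^2$.
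- If $v=0$, then $K=r\le A^2\delta^2$.

Dominated convergence proves the claim.

Finally, choose $h\le h_0/2$ so that $N(\delta)\le(E+\eta)\delta^2/2$ for $\delta\le h$. From (9) and (7),

$$3-S_3\le\frac{3(E+\eta)}2\sum_x\mu_x^2(b_{x-1}+b_x+c)\le(4\pi^2+2\eta)\sum_x\mu_x^3(1-p_{xx}).$$

Since $2\gamma\le3-S_3$, the theorem follows. ∎

## VII. Speedup for non-uniform densities

Theorem 4 is sharp for a large class of targets. Fix a positive continuous function $w$ on $\mathbb T$ with $\int w=1$, and let $\mu_x=\int_{x/n}^{(x+1)/n}w$. Let $\gamma_n^*$ be the supremum of the gap over all chains on the $n$-cycle with stationary distribution $\mu$. Let $\gamma_n^{\rm rev}$ be the supremum over the reversible ones. Put

$$\Lambda(w)=\inf\Big\{\int w|F'|^2:\ F\in H^1(\mathbb T),\ \int wF=0,\ \int w|F|^2=1\Big\}.$$

Real and complex functions give the same infimum.

*Theorem 5:* For every fixed positive continuous density $w$,

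$$\lim_{n\to\infty}n^2\gamma_n^*=2\pi^2\int w^3,\qquad\lim_{n\to\infty}n^2\gamma_n^{\rm rev}=\frac{\Lambda(w)}2.$$

The first limit is strictly larger than the second unless $w\equiv1$.

*Proof:* *Step 1: upper bounds.* A reducible chain with stationary distribution $\mu>0$ has gap zero. Since $n^2\sum\mu_x^3\to\int w^3$, Theorem 4 gives $\limsup n^2\gamma_n^*\le2\pi^2\int w^3$.

Write $\nabla f_x=f_{x+1}-f_x$. For a reversible chain, $\gamma\operatorname{Var}_\mu f\le\sum b_x(\nabla f_x)^2$ and $b_{x-1}+b_x\le\mu_x$. Take $f_x=F(x/n)$ with $F$ real and smooth. Uniformly over such chains,

$$n^2\sum_xb_x(\nabla f_x)^2=\sum_x\frac{b_{x-1}+b_x}2F'(x/n)^2+o(1)\le\frac12\int wF'^2+o(1).$$

Optimizing over $F$ gives $\limsup n^2\gamma_n^{\rm rev}\le\Lambda(w)/2$.

*Step 2: the construction.* Fix $0<\delta<1$ and $0\le a\le(1-\delta)\min w$. Set $q_x=\frac{1-\delta}2\min(\mu_x,\mu_{x+1})$ and

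$$\mu_xp_{x,x+1}=q_x+\frac a{2n},\qquad\mu_{x+1}p_{x+1,x}=q_x-\frac a{2n}.$$

This defines an irreducible chain with stationary distribution $\mu$ and $p_{xx}\ge\delta$. It is reversible when $a=0$. We will show that

$$\liminf_{n\to\infty}2n^2\gamma\ge\begin{cases}(1-\delta)\Lambda(w)&\text{if }a=0,\\[2pt]4\pi^2\big((1-\delta)\int w^3-a^2\big)&\text{if }a>0.\end{cases} \tag{10}$$

Both limits in the theorem then follow by letting $\delta$ and $a$ tend to zero.

Pass to a subsequence along which $n^2\gamma$ tends to its lower limit, which we may assume finite. Choose an eigenvalue $\lambda=1-\zeta\ne1$ with $|\lambda|=1-\gamma$. Its eigenvector $f$ satisfies $\sum\mu_xf_x=0$, and we normalize it so that $\sum\mu_x|f_x|^2=1$.

As $(P-\delta I)/(1-\delta)$ is stochastic, $|\lambda-\delta|\le1-\delta$. Equivalently, $|\zeta|^2\le2(1-\delta)\operatorname{Re}\zeta$. Hence

$$2\gamma\ge1-|\lambda|^2=2\operatorname{Re}\zeta-|\zeta|^2\ge2\delta\operatorname{Re}\zeta. \tag{11}$$

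So $\operatorname{Re}\zeta=O(n^{-2})$ and $|\zeta|=O(n^{-1})$. Along a further subsequence, $n\zeta\to-i\xi$ with $\xi$ real.

For any vector $g$, summation by parts gives

$$\zeta\sum_x\mu_xf_x\bar g_x=\sum_xq_x\nabla f_x\overline{\nabla g_x}-\frac an\sum_x\nabla f_x\,\frac{\bar g_x+\bar g_{x+1}}2. \tag{12}$$

Let $F_n$ be the piecewise linear function with $F_n(x/n)=f_x$. Take $g=f$ in (12). The real part of the last sum telescopes, so

$$n^2\operatorname{Re}\zeta=n^2\sum_xq_x|\nabla f_x|^2=\int nq_{\lfloor ns\rfloor}\,|F_n'(s)|^2\,ds.$$

The weights $nq_{\lfloor ns\rfloor}$ converge uniformly to $(1-\delta)w/2>0$. Thus $F_n$ is bounded in $H^1$. A subsequence converges uniformly, and weakly in $H^1$, to some $F$ with $\int wF=0$ and $\int w|F|^2=1$. By (11) and weak lower semicontinuity,

$$\lim2n^2\gamma\ge(1-\delta)\int w|F'|^2-\xi^2. \tag{13}$$

If $a=0$, then $\zeta$ is real and $\xi=0$. This proves the first case of (10).

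If $a>0$, multiply (12) by $n$ and take $g_x=G(x/n)$ with $G$ smooth. The first term on the right becomes $O(1/n)$ by the Cauchy–Schwarz inequality. In the limit we get $i\xi\int wF\bar G=a\int F'\bar G$, so $aF'=i\xi wF$.

Put $\theta(s)=\int_0^sw$. Periodicity and the normalization of $F$ now force

$$F=Ce^{2\pi ik\theta},\qquad|C|=1,\qquad\xi=2\pi ka,\qquad k\in\mathbb Z\setminus\{0\}.$$

The right side of (13) equals $4\pi^2k^2\big((1-\delta)\int w^3-a^2\big)$. The bracket is nonnegative because $\min w\le1\le\int w^3$. This proves the second case of (10).

*Step 3: strict inequality.* The function $F=e^{2\pi i\theta}$ is admissible for $\Lambda(w)$, so $\Lambda(w)\le4\pi^2\int w^3$. If equality holds, then $F$ is a minimizer, and $(wF')'=-\Lambda(w)wF$ in the weak sense. Since $wF'=2\pi iw^2F$, it follows that $w^2$ is continuously differentiable and

$$2\pi i\,(w^2)'-4\pi^2w^3=-\Lambda(w)\,w.$$

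The imaginary part shows that $w$ is constant. ∎

The limiting speedup is therefore exactly $4\pi^2\int w^3/\Lambda(w)$. In terms of $\kappa=\max w/\min w$, its largest possible value has order $\kappa^2$. To see this, note that in the variable $\theta$,

$$\int w|F'|^2ds=\int w^2\Big|\frac{dF}{d\theta}\Big|^2d\theta,\qquad\int w^3ds=\int w^2d\theta.$$

Wirtinger's inequality gives $\Lambda(w)\ge4\pi^2\min w^2$, so the speedup is at most $\kappa^2$. Conversely, let $w$ equal its minimum for $\theta\in[0,1/2]$ and its maximum on a $\theta$-interval of length $1/4$. The test function $\sin(4\pi\theta)\mathbf 1_{[0,1/2]}(\theta)$ gives $\Lambda(w)\le16\pi^2\min w^2$, so the speedup is at least $\kappa^2/16$.

## VIII. Conclusions

For uniform sampling on a cycle, the absence of speedup found in [1] is exact. It holds for every $n$, for the spectral gap and for the $l_2$ distance at every time. Among fixed positive continuous densities, the uniform one is the only target whose gap cannot be asymptotically improved by non-reversibility. It also has the smallest limiting optimal gap, since $\int w^3>1$ for all the others.

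For total variation and the uniform target, we determined the optimal constant only to leading order as $\varepsilon\to0$. Whether the walks $H_p$ are asymptotically optimal at each fixed $\varepsilon$ remains open.
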